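\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Lo}{\mathscr{L}}
\newcommand{\Up}{\mathscr{U}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Failure and recovery of the value]{Discrete-time zero-sum games with
risk-sensitive average cost criterion: failure and recovery of the value}
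\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum stochastic games with risk-sensitive average cost, where the
running cost in the exponent is averaged over the mixed actions. Such games have
been asserted to have a value under a Lyapunov condition. We show that this is
false. We identify the upper and lower values as the principal eigenvalues of two
operators, and we determine exactly when they agree. A transition kernel yields a
value for all costs if and only if, at each state, the minimizer has no influence
on it or the maximizer has only one action. Almost every finite game in which the
minimizer needs to randomize has no value. We bound the gap, sharply for small
costs, and compute its leading term as the risk parameter vanishes. If the exponent
contains instead the cost of the actions actually drawn, we prove that the value and
a stationary saddle point exist. We allow a Polish state space, unbounded costs and
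mutually singular transition laws.
\end{abstract}

\maketitle

\section{INTRODUCTION}

We consider a two-person zero-sum game in discrete time, in which player 1 minimizes
and player 2 maximizes the growth rate of an exponential moment of the accumulated
cost. Ghosh, Golui, Pal and Pradhan \cite{GGPP} study this game on a countable state
space with unbounded cost. Their main theorem states that, under a Lyapunov
condition, the game has a value and a stationary saddle point. They close by asking
about general state spaces. We show that the theorem fails for the criterion for
which it is stated, and we find exactly when its conclusion holds. We also prove a
corrected theorem on general state spaces.

When the players randomize, the exponent can contain the cost $c(x,u,v)$ of the
actions that are drawn, or its mean $c(x,\mu,\nu)$ under the mixed actions. We call
these the \emph{realized} and the \emph{averaged} criterion. For risk-neutral
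players they give the same payoff. The averaged criterion is the one in \cite{GGPP}.
It is modelled on continuous-time games such as \cite{GGPP2}, where it leads to a
Hamiltonian that is bilinear in $(\mu,\nu)$. In discrete time it leads to
\begin{equation}\label{ham0}
e^{c(i,\mu,\nu)}\sum_{j}\psi(j)P(j|i,\mu,\nu).
\end{equation}
The proofs of \cite[Proposition 3.1, Lemma 3.2]{GGPP} apply Fan's minimax theorem to
\eqref{ham0}. But the logarithm of \eqref{ham0} is \emph{concave} in the minimizer's
variable, and the convexity hypothesis of that theorem need not hold. (Our statements
about \cite{GGPP} refer to the arXiv version of January 2022.) Our results are as
follows.
\begin{enumerate}
\item There is a game with two actions per player which satisfies all assumptions of
\cite{GGPP}, and has lower value $\ln16$ and upper value $\ln18$
(Proposition \ref{P:ex}).
\item The lower and upper values over history-dependent strategies are the principal
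eigenvalues of the max-min and min-max operators (Theorem \ref{T:values}).
\item We characterize the games that have a value, and the kernels that give a value
for every cost. For almost all finite games, a value can exist only if player 1 has
a pure optimal strategy. A random game with many actions has a value with
exponentially small probability (Theorem \ref{T:main}).
\item We bound the gap in terms of the oscillation of the cost alone. For small risk
parameter, its leading term is an explicit variance (Theorem \ref{T:gap}).
\item For the realized criterion, the value and a stationary saddle point exist
(Theorem \ref{T:real}). This covers the countable model of \cite{GGPP}, and also
models on Polish spaces that satisfy a contraction condition but have neither a
density nor a minorization.
\end{enumerate}

Risk-sensitive average control of Markov chains begins with \cite{HM}; see \cite{BB}
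for a survey and \cite{BP} for the eigenvalue approach on countable spaces. Zero-sum
games with bounded cost are treated in \cite{BG} on countable spaces and in \cite{BR}
on Borel spaces. The latter paper uses the realized criterion, a local minorization
and a Lyapunov condition. For finite state spaces see \cite{CH}, for algorithms
\cite{CGGZ}, and for nonzero-sum games with unbounded cost \cite{WC}. Our negative
results do not affect theorems on the realized criterion or on continuous-time games.

Several of our tools are borrowed. It is known in static games that a player who
dislikes mixtures will not randomize, so that equilibria may fail to exist \cite{Cr}.
We construct eigenfunctions by a fixed point argument in a cone of log-Lipschitz
functions, as in the classical proof of Ruelle's Perron--Frobenius theorem
\cite{Bow}. This replaces the Dirichlet problems of \cite{BP,GGPP}. Our comparison
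lemma adapts the touching argument of those two papers.

Section 2 describes the model. Section 3 solves the upper and lower eigenvalue
problems and settles the realized criterion. Section 4 contains the main results on
the averaged criterion. Examples are in Section 5 and closing remarks in Section 6.

\section{The game model}

The game is specified by
\[
\{S,\ U,\ V,\ (U(x),V(x),\,x\in S),\ P(\cdot|x,u,v),\ c(x,u,v)\}.
\]
The state space $(S,d)$ is a complete separable metric space. A finite or countable
$S$ always carries the discrete metric, $d(x,y)=1$ for $x\ne y$. The sets $U(x)$ and
$V(x)$ are nonempty compact subsets of the Borel spaces $U$ and $V$. The stochastic
kernel $P$ and the cost $c\ge0$ are Borel on
$\mathcal K=\{(x,u,v):u\in U(x),\,v\in V(x)\}$. We write $\PP(Y)$ for the space of
probability measures on $Y$, with the weak topology.

An admissible strategy of player 1 is a sequence $\pi^1=(\pi^1_t)$ of Borel maps
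which assign to each history $h_t=(X_0,u_0,v_0,\dots,X_t)$ an element of
$\PP(U(X_t))$. It is stationary if $\pi^1_t(h_t)=\pi^1(X_t)$ for one map $\pi^1$, and
pure if its values are Dirac measures. The same terms apply to player 2. Given $h_t$,
the actions $u_t,v_t$ are drawn independently from $\pi^1_t,\pi^2_t$, and $X_{t+1}$
is then drawn from $P(\cdot|X_t,u_t,v_t)$. Expectation from $X_0=x$ is denoted by
$E_x^{\pi^1,\pi^2}$.

\smallskip\noindent\textbf{Notations:}
Put $Pf(x,u,v)=\int f(y)P(dy|x,u,v)$ and $\bar c(x)=\sup_{u,v}c(x,u,v)$. Functions of
the actions, such as $c$ and $Pf$, are extended to mixed actions by integration. For
example, $c(x,\mu,\nu)=\iint c(x,u,v)\mu(du)\nu(dv)$. For a function $\W\ge1$ let
$\|f\|_\W=\sup_S|f|/\W$.

\smallskip\noindent\textbf{Ergodic cost criteria:}
We absorb the risk parameter $\theta>0$ into $c$ and set
\[
Z_n=\exp\sum_{t=0}^{n-1}c(X_t,\pi^1_t,\pi^2_t),\qquad
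\hat Z_n=\exp\sum_{t=0}^{n-1}c(X_t,u_t,v_t).
\]
The averaged criterion is
\[
\J^{\pi^1,\pi^2}(x)=\limsup_{n\to\infty}\frac1n\ln E_x^{\pi^1,\pi^2}[Z_n].
\]
Its lower and upper values, over admissible strategies, are
\[
\Lo(x)=\sup_{\pi^2}\inf_{\pi^1}\J^{\pi^1,\pi^2}(x),\qquad
\Up(x)=\inf_{\pi^1}\sup_{\pi^2}\J^{\pi^1,\pi^2}(x).
\]
The game has a value if $\Lo=\Up$. We call $\pi^1$ \emph{minimax} if
$\sup_{\pi^2}\J^{\pi^1,\pi^2}=\Up$ on $S$, and $\pi^2$ \emph{maximin} if
$\inf_{\pi^1}\J^{\pi^1,\pi^2}=\Lo$ on $S$. When the value exists, such strategies are
called optimal, and pairs of them are the saddle points. The realized criterion
$\hat\J$ and its values are defined in the same way from $\hat Z_n$.

The Hamiltonians of the two criteria are
\begin{align*}
Hf(x,\mu,\nu)&=e^{c(x,\mu,\nu)}Pf(x,\mu,\nu),\\
\hat Hf(x,\mu,\nu)&=\iint e^{c(x,u,v)}Pf(x,u,v)\,\mu(du)\nu(dv).
\end{align*}
For Borel $f\ge0$ we have
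\begin{equation}\label{step}
E_x^{\pi^1,\pi^2}[Z_{n+1}f(X_{n+1})\,|\,h_n]=Z_n\,Hf(X_n,\pi^1_n,\pi^2_n),
\end{equation}
and likewise with hats. With $\mu\in\PP(U(x))$ and $\nu\in\PP(V(x))$, define
\[
T^-f(x)=\sup_\nu\inf_\mu Hf(x,\mu,\nu),\qquad
T^+f(x)=\inf_\mu\sup_\nu Hf(x,\mu,\nu),
\]
and define $\hat T^\pm$ from $\hat H$. We need a stability assumption and a
regularity assumption.

\begin{assumption}\label{A1}
\begin{enumerate}
\item[(i)] For each stationary pair $(\pi^1,\pi^2)$, the only nonempty closed set $F$
with $P(F|x,\pi^1(x),\pi^2(x))=1$ for all $x\in F$ is $F=S$.
\item[(ii)] There are a Borel function $\W:S\to[1,\infty)$, a nonempty compact set
$K$, and constants $\beta\in(0,1)$ and $C>0$ such that
\begin{equation}\label{lyap}
e^{\bar c(x)}P\W(x,u,v)\le\beta\W(x)+CI_K(x)\quad\text{on }\mathcal K.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
\begin{enumerate}
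\item[(i)] For each $x$ and each continuous $f$ with $\|f\|_\W<\infty$, the functions
$c(x,\cdot,\cdot)$ and $Pf(x,\cdot,\cdot)$ are continuous.
\item[(ii)] There are $L\ge0$ and $\gamma\in(0,1)$ with the following property. If
$d(x,y)<1$, then $U(x)=U(y)$ and $V(x)=V(y)$, and for all $(u,v)$:
\begin{itemize}
\item $|c(x,u,v)-c(y,u,v)|\le Ld(x,y)$;
\item some measure carried by $\{(x',y'):d(x',y')\le\gamma d(x,y)\}$ has first
marginal $P(\cdot|x,u,v)$ and second marginal at most $e^{Ld(x,y)}P(\cdot|y,u,v)$.
\end{itemize}
\end{enumerate}
\end{assumption}

\begin{remark}\label{R:ass}
(1) Our assumptions follow from Assumptions 2.1 and 2.2 of \cite{GGPP}. Indeed, for
countable $S$, Assumption \ref{A2}(ii) is automatic and Assumption \ref{A1}(i) is
ordinary irreducibility. Assumption \ref{A2}(i) is \cite[Lemma 2.1]{GGPP}. In the
notation of that paper, \eqref{lyap} holds with $\beta=e^{\|c\|_\infty-\tilde\gamma}$
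in the bounded case. In the unbounded case take $\beta=e^{-1}$ and
$K=\tilde{\mathscr K}\cup\{\tilde\ell-\bar c\le1\}$. We do not need their state from
which all other states are reached in one step.

(2) A game is \emph{finite} if $\mathcal K$ is finite. For such a game only
Assumption \ref{A1}(i) is a restriction, since we may take $\W=1$ and $K=S$.

(3) The measure in Assumption \ref{A2}(ii) exists if $P$ has a density whose
logarithm is uniformly Lipschitz in $x$: take it on the diagonal. It also exists if
$X_{t+1}=F(X_t,u_t,v_t,\xi_t)$, where $F$ is a $\gamma$-contraction in the state and
the noise is i.i.d.\ with any law: use the same noise from $x$ and from $y$.
\end{remark}

For $A\ge0$, let $\CC_A$ be the convex cone of functions $\psi\ge0$ such that
$\|\psi\|_\W<\infty$ and
\[
\psi(x)\le e^{Ad(x,y)}\psi(y)\quad\text{whenever }d(x,y)<1.
\]
Let $\CC$ be the set of strictly positive functions in $\bigcup_A\CC_A$. The set
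$\DD_A=\{\psi\in\CC_A:\psi\le\W\}$ is convex, equicontinuous, and compact under
pointwise convergence. Since $S$ is separable, this topology on $\DD_A$ is
metrizable. Convergence in $\DD_A$ is uniform on $K$.

\begin{lemma}\label{L:reg}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $\psi\in\CC_A$. The following
hold for $H$ and for $\hat H$.
\begin{enumerate}
\item[(i)] $H\W\le\beta\W+CI_K$. If $d(x,y)<1$, then
\[
H\psi(x,\mu,\nu)\le e^{(\gamma A+2L)d(x,y)}H\psi(y,\mu,\nu).
\]
\item[(ii)] The inner extrema in $T^\pm\psi$ are attained by Borel functions of the
state and the opponent's mixed action. The outer extrema are attained by Borel
functions of the state.
\item[(iii)] If $\psi_n\to\psi$ in $\DD_A$, then for each $x$ we have
$H\psi_n(x,\cdot,\cdot)\to H\psi(x,\cdot,\cdot)$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{lyap}. Integrating
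$\psi(x')\le e^{\gamma Ad(x,y)}\psi(y')$ against the measure of Assumption
\ref{A2}(ii) gives
\begin{equation}\label{Plip}
P\psi(x,u,v)\le e^{(\gamma A+L)d(x,y)}P\psi(y,u,v).
\end{equation}
The Lipschitz bound on $c$ now gives the second bound.

(ii) The space $S$ splits into countably many open sets on which the action sets are
constant. On each of them $H\psi$ is jointly continuous, by (i) and Assumption
\ref{A2}(i). A continuous function on the product of a metric space and a compact
metric space has a Borel minimizing selector \cite[Proposition 7.33]{BS}. Apply this
to the inner problems and then to the outer ones.

(iii) The functions $g_n=\sup_{m\ge n}|\psi_m-\psi|\le\W$ are continuous and decrease
to $0$. By dominated convergence and Dini's theorem, $Pg_n(x,\cdot,\cdot)\to0$
uniformly.
\end{proof}

We call the functions in (ii) \emph{best replies for $\psi$} and \emph{outer
selectors}, respectively. We shall use the minimax theorem \cite{Fan} in the
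following form. A continuous function on a product of two compact convex sets has a
saddle point if it is convex in the minimizing variable and concave in the maximizing
one.

\section{Upper and lower eigenvalue problems}

In this section Assumptions \ref{A1} and \ref{A2} are in force. The three lemmas and
Theorem \ref{T:values} use only \eqref{step}, Lemma \ref{L:reg} and $c\ge0$.
\emph{They hold for both criteria}, and we omit the hats.

\begin{lemma}\label{L:exist}
Let $T=T^+$ or $T=T^-$. There are $\rho\ge0$ and $\psi\in\CC$ with
$T\psi=e^\rho\psi$. If $S$ is countable, the same holds for the operators
\[
Tf(x)=\max_\nu Hf(x,\pi^1(x),\nu)\quad\text{and}\quad
Tf(x)=\min_\mu Hf(x,\mu,\pi^2(x)),
\]
where $\pi^1$ and $\pi^2$ are fixed stationary strategies.
\end{lemma}

\begin{proof}
Let $A=2L/(1-\gamma)$, so that $\gamma A+2L=A$, and let $0<\eps\le1-\beta$. By Lemma
\ref{L:reg}, $\psi\mapsto T\psi+\eps$ maps $\DD_A$ continuously into $(1+C)\DD_A$,
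and $T\psi+\eps\le\W$ off $K$. (For countable $S$ the inequality defining $\CC_A$ is
automatic, so this includes the last two operators.) Hence
\[
\psi\mapsto\frac{T\psi+\eps}{\max\{1,\ \sup_K(T\psi+\eps)/\W\}}
\]
is a continuous self-map of $\DD_A$. The Schauder--Tychonoff theorem gives a fixed
point $\psi_\eps$. Thus $\lambda_\eps\psi_\eps=T\psi_\eps+\eps$, where
$\lambda_\eps\in[1,1+C]$ is the denominator above.

Since $c\ge0$, we have $T\psi_\eps\ge\inf_S\psi_\eps$. This rules out
$\lambda_\eps=1$, and therefore $\sup_K\psi_\eps/\W=1$. Letting $\eps\to0$ along a
subsequence, we get $\psi\in\DD_A$ and $\rho\ge0$ with $T\psi=e^\rho\psi$ and
$\sup_K\psi/\W=1$.

Choose a stationary pair with $T\psi(x)=H\psi(x,\pi^1(x),\pi^2(x))$ for all $x$. The
closed set $\{\psi=0\}$ is absorbing under this pair and is not $S$. By Assumption
\ref{A1}(i) it is empty.
\end{proof}

\begin{lemma}\label{L:ver}
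Let $\psi\in\CC$ and $\rho\ge0$, and let $\pi^1,\pi^2$ be admissible.
\begin{enumerate}
\item[(i)] If $H\psi(X_n,\pi^1_n,\pi^2_n)\le e^\rho\psi(X_n)$ after every history,
then $\J^{\pi^1,\pi^2}\le\rho$.
\item[(ii)] If the reverse inequality holds after every history, then
$\J^{\pi^1,\pi^2}\ge\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E=E_x^{\pi^1,\pi^2}$.

(i) Put $m=\min_K\psi>0$ and $f=\psi+\eps\W$. Along the play,
\[
Hf\le e^\rho\psi+\eps\beta\W+\eps CI_K\le(e^\rho+\eps C/m)f.
\]
By \eqref{step}, $\eps E[Z_n]\le E[Z_nf(X_n)]\le(e^\rho+\eps C/m)^nf(x)$. Take growth
rates and let $\eps\to0$.

(ii) By \eqref{step}, $E[Z_{n+1}\W(X_{n+1})]\le\beta E[Z_n\W(X_n)]+CE[Z_n]$. We
iterate this and use $1\le Z_k\le Z_n$ for $k\le n$ to obtain
\[
e^{n\rho}\psi(x)\le E[Z_n\psi(X_n)]
\le\|\psi\|_\W\Big(\W(x)+\frac C{1-\beta}\Big)E[Z_n].\qedhere
\]
\end{proof}

\begin{lemma}\label{L:comp}
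For a stationary pair put $Qf(x)=Hf(x,\pi^1(x),\pi^2(x))$. Let $\phi,\psi\in\CC$ and
$\rho\ge0$ satisfy $Q\phi\ge e^\rho\phi$ and $Q\psi\le e^\rho\psi$. Then $\phi$ is a
multiple of $\psi$.
\end{lemma}

\begin{proof}
Let $k=\max_K\phi/\psi$ and $g=(\phi-k\psi)^+$. Then $g=0$ on $K$, and off $K$ we have
$g\le Qg\le\beta\|g\|_\W\W$. Hence $g=0$. So $f=k\psi-\phi$ is nonnegative, vanishes
somewhere in $K$, and satisfies $Qf\le e^\rho f$. Its zero set is nonempty, closed
and absorbing, and therefore equals $S$.
\end{proof}

\begin{thm}\label{T:values}
Each of the equations $T^\pm\psi^\pm=e^{\rho^\pm}\psi^\pm$ has a solution in
$\R_+\times\CC$, unique up to scaling of $\psi^\pm$. Moreover:
\begin{enumerate}
\item[(i)] $\Up\equiv\rho^+$ and $\Lo\equiv\rho^-$. Outer selectors of $T^+\psi^+$
are minimax, and outer selectors of $T^-\psi^-$ are maximin.
\item[(ii)] The game has a value if and only if $T^+\psi^-=T^-\psi^-$. In that case
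$\psi^+$ is a multiple of $\psi^-$.
\item[(iii)] If $S$ is countable, the selectors in (i) are the only stationary
minimax and maximin strategies.
\end{enumerate}
\end{thm}

\begin{proof}
Existence is Lemma \ref{L:exist}. Let $(\rho^\pm,\psi^\pm)$ be any solutions, with
outer selectors $\pi^{*1}$ of $T^+\psi^+$ and $\pi^{*2}$ of $T^-\psi^-$.

(i) Lemma \ref{L:ver}(i) gives $\J^{\pi^{*1},\pi^2}\le\rho^+$ for every $\pi^2$.
Given an admissible $\pi^1$, let $\pi^2_n(h_n)$ be the best reply for $\psi^+$ to
$(X_n,\pi^1_n(h_n))$. This strategy is admissible, and Lemma \ref{L:ver}(ii) gives
$\J^{\pi^1,\pi^2}\ge\rho^+$. Thus $\Up\equiv\rho^+$ and $\pi^{*1}$ is minimax. The
argument for $\Lo$ is symmetric.

In particular the eigenvalues are unique. If $\phi\in\CC$ is another eigenfunction of
$T^+$, apply Lemma \ref{L:comp} to $\phi$ and $\psi^+$, with the pair formed by
$\pi^{*1}$ and a best reply to it for $\phi$. The case of $T^-$ is symmetric.

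(ii) If $T^+\psi^-=T^-\psi^-$, then $(\rho^-,\psi^-)$ solves the upper equation, so
$\rho^+=\rho^-$. Conversely, suppose $\rho^+=\rho^-$. Lemma \ref{L:comp} for the pair
$(\pi^{*1},\pi^{*2})$ shows that $\psi^-$ is a multiple of $\psi^+$. Hence it solves
both equations.

(iii) Let $\pi^1$ be stationary and minimax. Lemma \ref{L:exist} gives $(\rho,\psi)$
with $\max_\nu H\psi(x,\pi^1(x),\nu)=e^\rho\psi(x)$. As in (i),
$\rho=\sup_{\pi^2}\J^{\pi^1,\pi^2}=\rho^+$. Let $\pi^2$ be a best reply to $\pi^1$
for $\psi^+$. For this pair $Q\psi^+\ge e^\rho\psi^+$ and $Q\psi\le e^\rho\psi$. So
$\psi^+$ is a multiple of $\psi$, which shows that $\pi^1$ is an outer selector of
$T^+\psi^+$. The argument for player 2 is symmetric.
\end{proof}

We can now prove the corrected form of \cite[Theorem 4.1]{GGPP}.

\begin{thm}\label{T:real}
Suppose Assumptions \ref{A1} and \ref{A2} hold. The Shapley equation
\[
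e^{\hat\rho}\hat\psi(x)=\min_\mu\max_\nu\hat H\hat\psi(x,\mu,\nu)
=\max_\nu\min_\mu\hat H\hat\psi(x,\mu,\nu)
\]
has a solution in $\R_+\times\CC$, unique up to scaling of $\hat\psi$. The game with
the realized criterion has value $\hat\rho$, and every pair of outer selectors is a
saddle point. If $S$ is countable, there are no other stationary saddle points.
\end{thm}

\begin{proof}
For $\psi\in\CC$, the function $\hat H\psi(x,\cdot,\cdot)$ is continuous and
bilinear. So $\hat T^+\psi=\hat T^-\psi$ by the minimax theorem. Apply Theorem
\ref{T:values}.
\end{proof}

\section{Existence and non-existence of the value}

We now turn to the averaged criterion. Given the kernel $P$, call a cost
\emph{regular} if Assumptions \ref{A1} and \ref{A2} hold with that cost. Our main
result is the following.

\begin{thm}\label{T:main}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] The game has a value if and only if, for each $x$, some pair $(\mu,\nu)$
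satisfies the following conditions with $a=c(x,\cdot,\cdot)$ and
$b=P\psi^-(x,\cdot,\cdot)$:
\begin{enumerate}
\item[(S1)] each of $a(\cdot,\nu)$ and $b(\cdot,\nu)$ is constant on $\supp\mu$;
\item[(S2)] every point of $\supp\mu$ minimizes $u\mapsto a(u,\nu)+\ln b(u,\nu)$;
\item[(S3)] every point of $\supp\nu$ maximizes
$v\mapsto a(\mu,v)+b(\mu,v)/b(\mu,\nu)$.
\end{enumerate}
\item[(ii)] The following properties of the kernel are equivalent.
\begin{enumerate}
\item[(a)] The game has a value for every regular cost.
\item[(b)] For some $\delta>0$, it has a value for every regular cost bounded by
$\delta$.
\item[(c)] At each state $x$, either $V(x)$ is a singleton or $P(\cdot|x,u,v)$ does
not depend on $u$.
\end{enumerate}
\item[(iii)] Let the game be finite, and suppose that
\begin{equation}\label{eff}
P(\cdot|x,u,v)\ne P(\cdot|x,u',v)\quad\text{for all }x,\ v\text{ and }u\ne u'.
\end{equation}
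For Lebesgue almost every $c\in\R_+^{\mathcal K}$, either the game has no value or
every optimal stationary strategy of player 1 is pure.
\item[(iv)] In the setting of (iii), let each player have $m$ actions at every state.
Let the numbers $c(x,u,v)$ be independent and uniform on $[0,\theta]$, for any
$\theta>0$. Then the game has a value with probability at most $2|S|me^{-m/8}$.
\end{enumerate}
\end{thm}

Conditions (S2) and (S3) are the usual indifference conditions. The obstruction is
(S1): player 1 must be indifferent to the present cost and to the continuation
\emph{separately}. If $|S|\ge2$, almost every kernel of a finite game is irreducible
and satisfies \eqref{eff}.

To measure the gap, let
\[
\sigma(M)=\max_{0\le p\le1}\{\ln(1-p+pe^M)-pM\}.
\]
This is the logarithm of Specht's ratio \cite{Sp}. Hoeffding's lemma \cite{Hoe} gives
$\sigma(M)\le M^2/8$.

\begin{thm}\label{T:gap}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
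\begin{enumerate}
\item[(i)] If $|c(x,u,v)-c(x,u',v)|\le M$ for all $x,u,u',v$, then
$\Up-\Lo\le\sigma(M)$. For $M\le1$ this constant is the best possible.
\item[(ii)] Let the game be finite, and let $(g,w)$ solve the risk-neutral equation
$g+w(x)=\val B_x$, where $B_x$ is the matrix game $(c+Pw)(x,\cdot,\cdot)$. Suppose
that each $B_x$ has a unique saddle point $(\mu_x,\nu_x)$. Let $\eta$ be the
invariant law of $P^*(\cdot|x)=P(\cdot|x,\mu_x,\nu_x)$. Then, for the cost $\theta c$
and $\theta\downarrow0$,
\[
\Up-\Lo=\frac{\theta^2}2\sum_{x\in S}\eta(x)
\Var_{\mu_x}\big(c(x,\cdot,\nu_x)\big)+o(\theta^2).
\]
\end{enumerate}
\end{thm}

The proofs rest on four lemmas about one-stage games. Let $U_0,V_0$ be compact metric
spaces, and let $a$ and $b>0$ be continuous on $U_0\times V_0$. Put
\begin{equation}\label{G}
G(\mu,\nu)=a(\mu,\nu)+\ln b(\mu,\nu),
\end{equation}
and let $G^+=\min_\mu\max_\nu G$ and $G^-=\max_\nu\min_\mu G$. Then $G^+=G^-$ if and
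only if $G$ has a saddle point. In that case any outer minimizer and any outer
maximizer form a saddle point.

\begin{lemma}\label{L:saddle}
We have $\min_\mu G(\mu,\nu)=\min_uG(u,\nu)$. A pair $(\mu,\nu)$ is a saddle point of
$G$ if and only if it satisfies (S1)--(S3).
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
G(\mu,\nu)\ge\int G(u,\nu)\mu(du)\ge\min_uG(u,\nu).
\]
The first inequality is an equality exactly when $b(\cdot,\nu)$ is constant on
$\supp\mu$, and the second exactly when (S2) holds. Together these force
$a(\cdot,\nu)$ to be constant on $\supp\mu$. So $\mu$ minimizes $G(\cdot,\nu)$ if and
only if (S1) and (S2) hold.

The function $G(\mu,\cdot)$ is concave. Its derivative at $\nu$ towards $\nu'$ is
\[
\int\Big(a(\mu,v)+\frac{b(\mu,v)}{b(\mu,\nu)}\Big)(\nu'-\nu)(dv).
\]
Hence $\nu$ maximizes it if and only if (S3) holds.
\end{proof}

\begin{lemma}\label{L:bad}
Suppose $V_0$ is not a singleton. Let $p\ge0$ be continuous on $U_0\times V_0$, with
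$p(u_0,v_0)\ne p(u_1,v_0)$ for some $u_0,u_1,v_0$. Then there is a continuous
function $a_0$ such that, for all small $\eps>0$, the game \eqref{G} with
$a=\eps a_0$ and $b=1+\eps p$ has no saddle point.
\end{lemma}

\begin{proof}
Pick $v_1\ne v_0$. For a small $q\in(0,1)$, the measure
$\bar\nu=(1-q)\delta_{v_0}+q\delta_{v_1}$ satisfies
$p(u_0,\bar\nu)\ne p(u_1,\bar\nu)$. Let $\bar\mu=(\delta_{u_0}+\delta_{u_1})/2$.
Choose continuous functions $\xi$ and $\zeta$ with $\xi(u_0)=-1$, $\xi(u_1)=1$,
$\zeta(v_0)=-q$ and $\zeta(v_1)=1-q$. Put
\[
B(u,v)=\xi(u)\zeta(v)+\dist(u,\{u_0,u_1\})-\dist(v,\{v_0,v_1\}).
\]
Since $B(\bar\mu,\cdot)\le0\le B(\cdot,\bar\nu)$, the bilinear game $B$ has the
saddle point $(\bar\mu,\bar\nu)$ and value $0$. This saddle point is unique. Indeed,
an optimal $\mu$ has $B(\mu,\bar\nu)=0$, so it is carried by $\{u_0,u_1\}$. Then
$\xi(\mu)\zeta(v_k)\le0$ for $k=0,1$, so $\xi(\mu)=0$ and $\mu=\bar\mu$. The same
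argument applies to player 2.

Set $a_0=B-p$. Then $G/\eps\to B$ uniformly as $\eps\to0$. Suppose that $G$ has
saddle points $(\mu_\eps,\nu_\eps)$ along a sequence $\eps\to0$. Their limit points
are saddle points of $B$, so they converge to $(\bar\mu,\bar\nu)$. By (S1),
$\Var_{\mu_\eps}(p(\cdot,\nu_\eps))=0$. In the limit
$\Var_{\bar\mu}(p(\cdot,\bar\nu))=0$, which contradicts the choice of $\bar\nu$.
\end{proof}

\begin{lemma}\label{L:null}
Let $U_0,V_0$ be finite. Fix $b>0$ with $b(u,v)\ne b(u',v)$ for all $v$ and all
$u\ne u'$. Then the matrices $a$ for which $G$ has a saddle point $(\mu,\nu)$ with
$|\supp\mu|\ge2$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
We may fix the supports $I$ of $\mu$ and $J$ of $\nu$, with $k=|I|\ge2$ and $l=|J|$.
Choose distinct $u_0,u_1\in I$, and choose $v_0\in J$. By (S1), $(\mu,\nu)$ lies in
the set $\Theta$ of pairs that have these supports and satisfy
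$b(u_0,\nu)=b(u_1,\nu)$. This equation fails at $\nu=\delta_{v_0}$. Therefore
$\Theta$ is empty, or is a relatively open subset of an affine space of dimension
$k+l-3$.

Consider the matrices $\xi(u)+\zeta(v)$, where $\xi$ vanishes off
$I\setminus\{u_0\}$ and $\zeta$ vanishes off $J\setminus\{v_0\}$. They form a space
of dimension $k+l-2$. Let $Y$ be a complement of this space, and write
$a=a'+\xi+\zeta$ with $a'\in Y$. For $u\in I$ and $v\in J$, (S1) and (S3) give
\begin{align*}
\xi(u)&=a'(u_0,\nu)-a'(u,\nu),\\
\zeta(v)&=a'(\mu,v_0)-a'(\mu,v)+\frac{b(\mu,v_0)-b(\mu,v)}{b(\mu,\nu)}.
\end{align*}
Thus $a$ lies in the image of a smooth map on $Y\times\Theta$. This manifold has
dimension $|U_0||V_0|-1$, so the image is null.
\end{proof}

\begin{lemma}\label{L:specht}
If $|a(u,v)-a(u',v)|\le M$ for all $u,u',v$, then $G^+-G^-\le\sigma(M)$.
\end{lemma}

\begin{proof}
The function $\tilde G(\mu,\nu)=\int G(u,\nu)\mu(du)$ is continuous, affine in $\mu$
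and concave in $\nu$. It has a saddle point $(\mu_0,\nu_0)$, and its value is $G^-$
by Lemma \ref{L:saddle}. Put
\[
s(u)=\frac1{b(u,\nu_0)},\qquad \bar s=\int s\,d\mu_0,\qquad
\mu_1(du)=\frac{s(u)}{\bar s}\mu_0(du).
\]
Then $G^-=a(\mu_0,\nu_0)-\int\ln s\,d\mu_0$. For any $\nu$, the derivative of
$\tilde G(\mu_0,\cdot)$ at $\nu_0$ towards $\nu$ is nonpositive. This means that
\[
\bar s\,b(\mu_1,\nu)-1\le a(\mu_0,\nu_0)-a(\mu_0,\nu).
\]
Using $\ln z\le z-1$ and then Jensen's inequality, we get
\begin{align*}
G(\mu_1,\nu)-G^-
&\le a(\mu_1,\nu)+\int\ln\Big(e^{-a(u,\nu)}\frac{s(u)}{\bar s}\Big)\mu_0(du)\\
&\le a(\mu_1,\nu)+\ln\int e^{-a(u,\nu)}\mu_1(du).
\end{align*}
The last expression equals $\ln E[e^Y]-E[Y]$ for a random variable $Y$ with values in
$[0,M]$. If $E[Y]=pM$, convexity gives $E[e^Y]\le1-p+pe^M$. Hence
$G(\mu_1,\nu)\le G^-+\sigma(M)$ for all $\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:main}}]
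(i) The function $\ln H\psi^-(x,\cdot,\cdot)$ has the form \eqref{G}. Combine Theorem
\ref{T:values}(ii) with Lemma \ref{L:saddle}.

(ii) Clearly (a) implies (b). Assume (c). At a state where $V(x)$ is a singleton,
$T^+\psi^-=T^-\psi^-$ trivially. At any other state, $\ln H\psi^-(x,\cdot,\cdot)$ is
affine in $\mu$ and concave in $\nu$, and the minimax theorem gives the same
equality. So (a) holds by Theorem \ref{T:values}(ii).

Now suppose that (c) fails at $x_0$. We construct a small cost with a prescribed
eigenfunction. Bounded Lipschitz functions separate probability measures. So there is
a Lipschitz $f:S\to[0,1]$ for which $p=Pf(x_0,\cdot,\cdot)$ satisfies the hypothesis
of Lemma \ref{L:bad}. Take $a_0$ from that lemma. Let $c_0(x,u,v)=\eps a_0(u,v)$ at
states with the same action sets as $x_0$, and let $c_0=0$ elsewhere. Let $T_0^-$ be
the lower operator formed with $c_0$, and put
\[
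\psi=1+\eps f\in\CC,\qquad r=\ln\psi-\ln T_0^-\psi.
\]
There is a constant $C_0$, independent of $\eps$, with $|c_0|+|r|\le C_0\eps$. If
$d(x,y)<1$, then $c_0(x,\cdot,\cdot)=c_0(y,\cdot,\cdot)$, and \eqref{Plip} bounds
$|r(x)-r(y)|$ by a constant times $d(x,y)$. Consequently
\[
c_\eps(x,u,v)=c_0(x,u,v)+r(x)+C_0\eps\in[0,2C_0\eps]
\]
is a regular cost as soon as $e^{2C_0\eps}\beta<1$.

For this cost $T^-\psi=e^{C_0\eps}\psi$, so $\psi$ is the lower eigenfunction. At
$x_0$, the function $\ln H\psi$ differs by a constant from the game of Lemma
\ref{L:bad}. Hence $T^+\psi(x_0)>T^-\psi(x_0)$ for small $\eps$, and there is no
value. Thus (b) fails.

(iii) The eigenfunction depends on the cost, so we change variables before using
Lemma \ref{L:null}. Let $\mathscr B$ be the set of
$(a,\psi)\in\R^{\mathcal K}\times(0,\infty)^S$ with the following property: for some
$x$, the game \eqref{G} with data $a(x,\cdot,\cdot)$ and $P\psi(x,\cdot,\cdot)$ has a
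saddle point with $|\supp\mu|\ge2$. This set is the projection of a locally closed
subset of a Euclidean space, so it is $\sigma$-compact. By \eqref{eff}, Lemma
\ref{L:null} applies at every state when $\psi$ lies outside finitely many
hyperplanes. By Fubini's theorem, $\mathscr B$ is null.

Let $Y_0$ be the space of those $a$ with $\sum_{u,v}a(x,u,v)=0$ for every $x$. Adding
a function of the state to $a$ leaves $\mathscr B$ invariant. Hence
$\mathscr B_0=\mathscr B\cap(Y_0\times\R^S)$ is null in $Y_0\times\R^S$, a space of
dimension $|\mathcal K|$. Fix $x_0\in S$ and let $T_a^-$ be the lower operator formed
with $a$. Define $F:Y_0\times(0,\infty)^S\to\R^{\mathcal K}$ by
\[
F(a,\psi)(x,u,v)=a(x,u,v)+\ln\psi(x_0)+\ln\psi(x)-\ln T_a^-\psi(x).
\]
The last term is Lipschitz in $(a,\ln\psi)$. So $F$ is a locally Lipschitz map
between spaces of equal dimension, and $F(\mathscr B_0)$ is null.

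Suppose that the game with cost $c$ has a value $\rho$, and that player 1 has an
optimal stationary strategy which is not pure. Write $c=a+r$, with $a\in Y_0$ and $r$
a function of the state. Scale the common eigenfunction $\psi$ so that
$\psi(x_0)=e^\rho$. The eigenvalue equation then says that $c=F(a,\psi)$. By Theorem
\ref{T:values}(ii) and (iii), $(a,\psi)\in\mathscr B_0$. Thus $c$ lies in the null
set $F(\mathscr B_0)$.

(iv) For fixed $(x,u)$, the event $\max_vc(x,u,v)\le3\theta/4$ has probability
$(3/4)^m\le e^{-m/8}$. For fixed $(x,v)$, the event
$m^{-1}\sum_uc(x,u,v)\ge3\theta/4$ has probability at most $e^{-m/8}$, by Hoeffding's
inequality \cite{Hoe}. Suppose that none of these $2|S|m$ events occurs. Uniform play
by player 1 shows that $\Up<3\theta/4$. Against any pure stationary strategy, player
2 obtains more than $3\theta/4$. So the stationary minimax strategy given by Theorem
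\ref{T:values} is not pure. By (iii), the game has no value unless $c$ lies in a null
set.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:gap}}]
(i) Lemma \ref{L:specht} gives $T^+\psi^-\le e^{\rho^-+\sigma(M)}\psi^-$. Apply Lemma
\ref{L:ver}(i) to an outer selector of $T^+\psi^-$. Sharpness is proved in
Proposition \ref{P:ex}(ii) below.

(ii) We first recall the marginal value argument of Mills \cite{Mil}. Let $R$ range
over a bounded equicontinuous family of functions of $(\mu,\nu)$, each affine in
$\mu$ and concave in $\nu$. If $(\mu',\nu')$ is a saddle point of $B_x+\theta R$,
then
\[
\theta R(\mu',\nu_x)\le\val(B_x+\theta R)-\val B_x\le\theta R(\mu_x,\nu').
\]
By compactness and uniqueness, $(\mu',\nu')\to(\mu_x,\nu_x)$ as $\theta\to0$,
uniformly in $R$. Hence, uniformly in $R$,
\begin{equation}\label{mills}
\val(B_x+\theta R)=\val B_x+\theta R(\mu_x,\nu_x)+o(\theta).
\end{equation}

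Let $D_x(\mu,\nu)$ be half the variance of $w$ under $P(\cdot|x,\mu,\nu)$. For
$k\in\R^S$ and $\psi=e^{\theta w+\theta^2k}$, Taylor's formula gives, uniformly in
the actions,
\[
\ln H\psi(x,\cdot,\cdot)=\theta\{B_x+\theta(Pk+D_x)\}+O(\theta^3).
\]
We claim that
\begin{equation}\label{expand}
\ln T^\pm\psi=\theta(g+w)+\theta^2(P^*k+D^\pm)+o(\theta^2),
\end{equation}
where $D^+(x)=D_x(\mu_x,\nu_x)$ and $D^-(x)=\sum_u\mu_x(u)D_x(u,\nu_x)$.

For $T^-$, Lemma \ref{L:saddle} lets us take the inner minimum over pure actions. The
claim then follows from \eqref{mills} with $R=Pk+\sum_u\mu(u)D_x(u,\nu)$.

For $T^+$, write $Pk+D_x=\min_zR_z$, where $R_z=Pk+\frac12P[(w-z)^2]$ and
$z\in[\min w,\max w]$. The function $R_z$ is bilinear in $(\mu,\nu)$ and convex in
$z$. So we may exchange $\max_\nu$ and $\min_z$ to get
\[
\min_\mu\max_\nu\{B_x+\theta(Pk+D_x)\}=\min_z\val(B_x+\theta R_z).
\]
Now \eqref{mills} gives the claim.

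Since $P^*$ is irreducible, for each sign we can choose $k$ with
$P^*k+D^\pm=k+\eta(D^\pm)$. Then \eqref{expand} becomes
\[
\ln(T^\pm\psi/\psi)=\theta g+\theta^2\eta(D^\pm)+o(\theta^2).
\]
Evaluating at the states where $\psi/\psi^\pm$ is largest and smallest shows that
$\rho^\pm$ lies between the minimum and the maximum of the left side. Hence
$\Up-\Lo=\theta^2\eta(D^+-D^-)+o(\theta^2)$. By the law of total variance,
\[
D^+(x)-D^-(x)=\tfrac12\Var_{\mu_x}\big(Pw(x,\cdot,\nu_x)\big).
\]
Finally, $(c+Pw)(x,\cdot,\nu_x)$ is constant on $\supp\mu_x$, so we may replace $Pw$
by $c$ in this variance.
\end{proof}

\section{Examples}

Our first example turns any $2\times2$ one-stage game into a game of the kind studied
in \cite{GGPP}.

\begin{example}\label{E1}
Let $S=\{0,1,2,\dots\}$ and $U(i)=V(i)=\{0,1\}$. Let $a\ge0$ and $b>0$ be $2\times2$
matrices, with rows indexed by $u$. Choose $t,k>0$ with $1<t\,b(u,v)<e^k$ for all
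$u,v$, and put $p=(tb-1)/(e^k-1)$. Define
\begin{gather*}
P(0|i,u,v)=1-p(u,v),\qquad P(j|i,u,v)=2^{-j}p(u,v)\quad(j\ge1),\\
c(i,u,v)=kI_{\{i\ge1\}}+a(u,v).
\end{gather*}
Merging the states $j\ge1$ gives a two-state game with the same upper and lower
values.
\end{example}

\begin{proposition}\label{P:ex}
Example \ref{E1} satisfies Assumptions 2.1 and 2.2 of \cite{GGPP}. It has
$\Lo=\ln t+G^-$ and $\Up=\ln t+G^+$. In particular:
\begin{enumerate}
\item[(i)] Let $a(u,v)=u\ln4$,
$b=\left(\begin{smallmatrix}18&2\\2&18\end{smallmatrix}\right)$, $t=1$ and
$k=\ln19$. Then $\Lo=\ln16$ and $\Up=\ln18$.
\item[(ii)] Let $a(u,v)=Mu$ with $0<M\le1$. Then the supremum of $\Up-\Lo$ over $b$
is $\sigma(M)$.
\item[(iii)] Let $a=\left(\begin{smallmatrix}m&0\\m&2m\end{smallmatrix}\right)$ and
$b(u,v)=e^{-mu}$, with $m>0$. Then $\Up-\Lo=\ln\cosh(m/2)$. So the gap can be
arbitrarily large, even if player 1 alone controls the transitions.
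\end{enumerate}
\end{proposition}

\begin{proof}
All transition probabilities are positive and the action sets are finite. For
$\W(i)=i+1$ we have $P\W\le3$. So, for any $\tilde\gamma>\|c\|_\infty$,
\[
P\W\le e^{-\tilde\gamma}\W+3I_{\tilde{\mathscr K}},\qquad
\tilde{\mathscr K}=\{i:i+1<3e^{\tilde\gamma}\}.
\]
This verifies the assumptions of \cite{GGPP}, and hence ours. The function
$\psi(i)=\exp(kI_{\{i\ge1\}})$ satisfies $P\psi=tb$, so
$H\psi(i,\mu,\nu)=te^{G(\mu,\nu)}\psi(i)$. The formulas for $\Lo$ and $\Up$ follow
from Theorem \ref{T:values}. Below we identify a mixed action with its probability of
action $1$, and we compute $G^-$ using Lemma \ref{L:saddle}.

(i) We have $e^{G^-}=\max_\nu\min\{18-16\nu,\,8+64\nu\}=16$, attained at $\nu=1/8$.
Also
\[
e^{G^+}=\min_\mu4^\mu\max\{18-16\mu,\,2+16\mu\}.
\]
The function being minimized is log-concave on $[0,\frac12]$ and on $[\frac12,1]$.
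Its values at $0,\frac12,1$ are $18,20,72$. So $e^{G^+}=18$.

(ii) Let $0<q<1$. Take $b(0,0)=1/(1-q)$, $b(1,1)=1/q$ and $b(0,1)=b(1,0)=\delta$. As
$\delta\downarrow0$,
\begin{align*}
e^{G^-}&\to\max_\nu\min\Big\{\frac{1-\nu}{1-q},\frac{e^M\nu}q\Big\}
=\frac1{1-q+qe^{-M}},\\
e^{G^+}&\to\min_\mu e^{M\mu}\max\Big\{\frac{1-\mu}{1-q},\frac\mu q\Big\}=e^{Mq}.
\end{align*}
The last equality holds because $e^{M\mu}(1-\mu)$ is decreasing when $M\le1$. So the
gap tends to $Mq+\ln(1-q+qe^{-M})$. The supremum of this over $q$ is $\sigma(M)$, and
Lemma \ref{L:specht} gives the reverse bound.

(iii) Here $G^-=\max_\nu\min\{m(1-\nu),m\nu\}=m/2$. Next,
\[
\max_\nu G(\mu,\nu)=\max\{m,2m\mu\}+\ln(1-\mu+\mu e^{-m}).
\]
This is concave on each half of $[0,1]$ and equals $m$ at $\mu=0$ and $\mu=1$. Its
minimum is therefore at $\mu=\frac12$, and $G^+=m+\ln\frac{1+e^{-m}}2$.
\end{proof}

The second example has an uncountable state space and allows an unbounded cost.

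\begin{example}\label{E2}
A reservoir has level $X_t\in S=[0,\infty)$. In each period $\xi_t$ units arrive, and
then half of the content is released, so that $X_{t+1}=(X_t+\xi_t)/2$. The players
choose actions in compact metric spaces $U$ and $V$. Given the actions, $\xi_t$ is
Poisson with a continuous mean $m(u_t,v_t)>0$. The cost $c\ge0$ is continuous, and is
$L$-Lipschitz in $x$ for an arbitrary constant $L$.
\end{example}

\begin{proposition}
Example \ref{E2} satisfies Assumptions \ref{A1} and \ref{A2}. Under the realized
criterion it has a value and a stationary saddle point.
\end{proposition}

\begin{proof}
A closed absorbing set that contains $x$ contains all points $(x+j)/2^n$ with
integers $j\ge0$ and $n\ge1$. These are dense, which gives Assumption \ref{A1}(i).
For $\W(x)=e^{(2L+2)x}$ we have
\[
e^{\bar c(x)}P\W(x,u,v)\le\exp\big\{\bar c(0)+(e^{L+1}-1)\max m\big\}\,e^{-x}\W(x).
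\]
So \eqref{lyap} holds with $\beta=1/2$ and $K$ a compact interval. If
$\|f\|_\W<\infty$, the series defining $Pf(x,u,v)$ converges uniformly in $(u,v)$.
This gives Assumption \ref{A2}(i). Using the same $\xi_t$ from $x$ and from $y$ gives
Assumption \ref{A2}(ii) with $\gamma=1/2$. Now apply Theorem \ref{T:real}.
\end{proof}

\begin{remark}
In Example \ref{E2}, the rational and the irrational levels form two disjoint
absorbing sets. So the chain is not irreducible with respect to any measure, and no
iterate of the kernel has a minorization on a nontrivial interval. Results that rest
on a local minorization, such as those of \cite{BR}, are not designed for such a
model.
\end{remark}

\section{Conclusion}

In discrete time, the two ways of placing a randomized cost in the exponent lead to
different theories. Under our assumptions the realized criterion always has a value
and a stationary saddle point. The averaged criterion has upper and lower values,
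each given by a principal eigenvalue. They agree only under the separate indifference
condition (S1), which in finite games generically rules out randomization by the
minimizer. We have not determined the best constant in Theorem \ref{T:gap}(i) for
$M>1$. We also leave open how far the contraction in Assumption \ref{A2}(ii) can be
weakened, for instance to contraction on average.

\end{document}
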